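\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ga}{\alpha} \newcommand{\gb}{\beta}
\newcommand{\gc}{\gamma} \newcommand{\gd}{\delta}
\newcommand{\sbs}{\subseteq} \newcommand{\vd}{\vdash}
\newcommand{\cl}{{\cal L}} \newcommand{\cg}{{\cal G}}
\newcommand{\bmax}{{\cal B}_{\max}}
\newcommand{\Cn}{\mathrm{Cn}} \newcommand{\Coh}{\mathrm{Coh}}
\newcommand{\Ack}{\mathrm{Ack}}
\newcommand{\prev}{\preceq} \newcommand{\notprev}{\not\preceq}
\newcommand{\cred}{\mathrel{|}\joinrel\approx}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Entrenchment and Multiple Extensions:\\ Postulates and Auxiliary Atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A partial entrenchment relation assigns to each premise a set of extensions. We
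characterize the resulting operators, in propositional languages of any size, by four
postulates, and show that the operator determines the relation. Two of the postulates are
relational forms of the supplementary AGM postulates. In a countable language these two
characterize the unions of rational operators. In the classical language on $n$ atoms they
characterize the operators that partial entrenchments generate with the help of auxiliary
atoms. The number of auxiliary atoms needed in the worst case is exactly two for every $n$
from $3$ up to a bound of Ackermannian size. It nevertheless tends to infinity, more slowly
than the inverse of any multiply recursive function.
\end{abstract}

\section{Introduction}

A nonmonotonic reasoner can usually complete its premises in several ways. The theory of
nonmonotonic consequence relations (\cite{GAB85}, \cite{KLM90}, \cite{LM92}) describes what
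these completions, or {\em extensions}, have in common, and discards the rest.
Georgatos~\cite{GEO97} introduced entrenchment relations in order to keep the extensions.
An entrenchment relation tells us which sentences cohere with a premise $\ga$, and every
maximal theory of such sentences, taken together with $\ga$, is an extension of $\ga$.

The representation theorems of \cite{GEO97} and \cite{GEO99}, however, are again about the
intersection of the extensions. Two questions about the extensions themselves remain:
\begin{itemize}
\item Which assignments of sets of extensions to premises are generated by entrenchment?
\item Which further assignments can be generated if the entrenchment relation may use
auxiliary atoms, and how many such atoms are needed?
\end{itemize}
We study both for {\em partial entrenchments}, the transitive and conjunctive relations
that correspond to preferential inference.

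A language with one atom $p$ already shows what is at stake. If entrenchment is classical
entailment, the premise $\top$ has two extensions, $\Cn(p)$ and $\Cn(\neg p)$. If all
non-tautologies are equally entrenched, it has the single extension $\Cn(\emptyset)$.
Sceptical inference is classical in both cases, so it cannot tell them apart. Now take a
reasoner who is allowed all three options: to accept $p$, to reject it, or to suspend
judgement. No entrenchment relation describes this reasoner, because one maximal theory
cannot properly include another. With an auxiliary atom $q$, on the other hand, we can use
the extensions $\Cn(q\land p)$, $\Cn(q\land\neg p)$ and $\Cn(\neg q)$, and then forget $q$.

Call an assignment of extensions to premises an {\em extension operator}. Our results use
four postulates: Restriction, Lifting, Compactness and Maximality.
\begin{itemize}
\item {\em Exact representation}. In any propositional language, the operators satisfying
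the four postulates correspond one-to-one to partial entrenchments
(Theorem~\ref{thm:exact}).
\item {\em Decomposition}. In a countable language, Restriction and Lifting characterize the
unions of rational operators (Theorem~\ref{thm:union}). With Compactness added, they
characterize the operators generated by partial entrenchments with an unrestricted supply of
auxiliary atoms (Theorem~\ref{thm:countable}).
\item {\em Auxiliary atoms}. In the classical language on $n$ atoms, every operator
satisfying Restriction and Lifting is generated by a partial entrenchment with finitely many
auxiliary atoms. Let $h(n)$ be the number needed in the worst case. Then
$$h(n)=2\qquad\hbox{whenever}\quad n\ge 3\ \hbox{ and }\ 2^{n+1}\le\Ack_{7198}(158386),$$
where $\Ack_j$ is the $j$-th level of the Ackermann hierarchy. Yet $h(n)$ tends to infinity,
more slowly than the inverse of any multiply recursive function (Theorem~\ref{thm:growth}).
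\item {\em Universality}. The same bounds hold for the representation of {\em all\/}
extension operators on $n$ atoms by arbitrary entrenchment relations. Normal default
theories need at least $2^n-n$ auxiliary atoms for either task
(Corollary~\ref{cor:default}).
\end{itemize}

The closest earlier work is that of Lindstr\"om and Rabinowicz~\cite{LR91}. They removed
connectivity from epistemic entrenchment and Grove's spheres~\cite{GRO88}, defined revision
through maximal fallbacks, and carried the AGM postulates~\cite{AGM85} over to relations.
For partial entrenchments their construction is the one studied here. Restriction and
Lifting are postulates of their kind, and we claim no novelty for them. We know of no earlier
characterization of the revision relations that the construction generates;
Theorem~\ref{thm:exact} yields one. Modal logics over non-nested systems of spheres were
axiomatized by Cantwell~\cite{CAN00}. Bochman (\cite{BOC99}, \cite{BOC01}) characterized
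credulous inference and connected it with partial entrenchment, and our
Lemma~\ref{lem:translation} is a version of that connection. Credulous inference records the
union of the extensions, and what we add is the step from the union to the extensions
themselves.

Our decomposition theorem is a multiple-extension analogue of two known results: a
preferential relation is an intersection of rational ones~\cite{LM92}, and a finite
path-independent choice function is a union of maximizers~\cite{AM81}. Marek, Treur and
Truszczy\'nski~\cite{MTT97} asked which single families of theories are the extensions of a
default theory. We use their way of forgetting auxiliary atoms, but require one relation to
serve all premises at once. The growth of $h$ rests on Higman's lemma~\cite{HIG52} and on
Friedman's long finite sequences~\cite{FRI01}.

Section~2 introduces extension operators and the postulates. Section~3 shows that partial
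entrenchments obey the postulates. Section~4 contains the representation theorems, and
Section~5 collects the correspondences.

\section{Entrenchment Relations and Extension Operators}

Let $\cl$ be a propositional language and $\vd$ a compact consequence relation that includes
classical logic and satisfies the deduction theorem. Thus $\vd$ is classical consequence
modulo the background theory $\Cn(\emptyset)$. A {\em theory\/} is a deductively closed set,
and $H+\gb$ stands for $\Cn(H\cup\{\gb\})$. Maximality always refers to inclusion. We write
$\cl_n$, for $n\ge1$, for the language on $n$ atoms with classical consequence.

\begin{definition}[\cite{GEO97}, \cite{GEO99}]
An {\em entrenchment relation\/} is a reflexive relation $\prev$ on $\cl$ which is invariant
under logical equivalence and for which $\ga\vd\gb$ and $\gb\prev\gc$ imply $\ga\prev\gc$.
A {\em partial entrenchment\/} is a relation satisfying:
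\begin{enumerate}
\item if $\ga\vd\gb$ then $\ga\prev\gb$ \quad (Dominance);
\item if $\ga\prev\gb$ and $\gb\prev\gc$ then $\ga\prev\gc$ \quad (Transitivity);
\item if $\gc\prev\ga$ and $\gc\prev\gb$ then $\gc\prev\ga\land\gb$ \quad (Right Conjunction).
\end{enumerate}
\end{definition}

Every partial entrenchment is an entrenchment relation. Partial entrenchments form the class
$\bf TC$ of \cite{GEO97}, and the connected ones are the expectation orderings
of~\cite{GM94}.

\begin{definition}
An {\em extension operator\/} $e$ assigns to each sentence $\ga$ a set $e(\ga)$, possibly
empty, of consistent theories containing $\ga$, with $e(\ga)=e(\gb)$ for equivalent $\ga$
and $\gb$. Its {\em credulous inference\/} is given by
$$\ga\cred_e\gc\qquad\hbox{iff}\qquad \gc\in H\ \hbox{ for some }H\in e(\ga).$$
Inclusions and unions of operators are taken premise by premise.
\end{definition}

\begin{definition}
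A {\em weakening\/} of $\ga$ is a set $I$ of consequences of $\ga$ such that $\ga\in I$ and
any two members of $I$ have a common consequence in $I$. We put
$e(I)=\bigcap_{\gb\in I}e(\gb)$. A theory $T$ is {\em supported by\/} $I$ if
$\gb\cred_e\gc$ for all $\gb\in I$ and $\gc\in T$.
\end{definition}

\begin{table}[ht]
\begin{center}
{\small
\begin{tabular}{p{3.5in}l}
If $H\in e(\ga)$ and $\neg\gb\notin H$, then $H+\gb\in e(\ga\land\gb)$.
 & (Restriction)\\[.1in]
If $H\in e(\ga)$ and $\ga\vd\gb$, then there is $K\in e(\gb)$ with $\neg\ga\in K$ or
$K+\ga=H$. & (Lifting)\\[.2in]
If a theory $T$ contains $\ga$ and is supported by a weakening $I$ of $\ga$, then some
member of $e(I)$ includes $T$. & (Compactness)\\[.2in]
If $H\in e(\ga)$, then $H$ is a maximal member of $e(I)$ for some weakening $I$ of $\ga$.
 & (Maximality)
\end{tabular}}
\end{center}
\caption{\label{table:postulates}Postulates for extension operators}
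\end{table}

The postulates are in Table~\ref{table:postulates}. By Restriction, an extension survives
information consistent with it. By Lifting, every extension of a stronger premise arises in
this way, unless some extension of the weaker premise refutes the stronger one. Compactness
assembles credulous conclusions into one extension. Maximality allows one extension of $\ga$
to lie inside another, provided that the larger one disappears when the premise is suitably
weakened and the smaller one stays.

The last two postulates simplify when there are finitely many extensions.

\begin{lemma}\label{lem:finite}
Suppose that $e$ satisfies Restriction and every $e(\ga)$ is finite. Then $e$ satisfies
Compactness, and Maximality is equivalent to the following:
\begin{quote}
every $H\in e(\ga)$ is a maximal member of $e(\gb)$ for some consequence $\gb$ of $\ga$.
\quad {\rm (Simple Maximality)}
\end{quote}
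\end{lemma}

\begin{proof}
Let $I$ be a weakening of $\ga$ and put $e_\ga(\gb)=\{H\in e(\gb)\mid\ga\in H\}$. If
$\ga\vd\gb\vd\gb'$, Restriction gives $e_\ga(\gb')\sbs e_\ga(\gb)$. These sets are finite and
$I$ is directed, so $e(I)=e_\ga(\gb_0)$ for some $\gb_0\in I$.

Let $T$ be a theory containing $\ga$ that no member of $e_\ga(\gb_0)$ includes. For each
member choose a sentence of $T$ outside it. The conjunction of these sentences with $\ga$
lies in $T$ and in no extension of $\gb_0$. So $T$ is not supported by $I$, which proves
Compactness.

A maximal member of $e_\ga(\gb_0)$ is maximal in $e(\gb_0)$, so Maximality implies Simple
Maximality. For the converse take $I=\{\ga,\gb\}$.
\end{proof}

The four postulates are independent. In $\cl_1$, the operator whose only nonempty value is
$e(\top)=\{\Cn(\emptyset)\}$ fails only Restriction, and the one whose only nonempty value is
$e(p)=\{\Cn(p)\}$ fails only Lifting. In $\cl_n$, the {\em full operator}, which assigns to
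$\ga$ all consistent theories containing it, fails only Maximality. Finally, in classical
logic with infinitely many atoms, let $e(\ga)$ consist of the theories of those models of
$\ga$ that make finitely many atoms true. This fails only Compactness, since the theory
generated by all the atoms is supported by $\{\top\}$.

\begin{definition}
Let $\cl'$ be obtained from $\cl$ by adding {\em auxiliary atoms}, with classical consequence
modulo the same background theory. The {\em reduct\/} of an operator $e'$ on $\cl'$ is the
operator on $\cl$ given by $e(\ga)=\{H\cap\cl\mid H\in e'(\ga)\}$.
\end{definition}

\begin{lemma}\label{lem:reduct}
Restriction, Lifting and Compactness pass from an operator to its reduct.
\end{lemma}

\begin{proof}
For $\gb\in\cl$, the deduction theorem gives $(H+\gb)\cap\cl=(H\cap\cl)+\gb$. This settles
Restriction and Lifting. If a theory $T$ of $\cl$ is supported by $I$ in the reduct, then the
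theory it generates in $\cl'$ is supported by $I$ in $e'$, because each of its members
follows from one member of $T$. This settles Compactness.
\end{proof}

\section{Maxiconsistent Extensions}

\begin{definition}[\cite{GEO97}]
For an entrenchment relation $\prev$, let $\Coh(\ga)=\{\gc\mid\gc\notprev\neg\ga\}$, and let
$\bmax(\ga)$ be the set of maximal theories included in $\Coh(\ga)$. The operator
{\em generated by\/} $\prev$ is
$$e_\prev(\ga)=\{U+\ga\mid U\in\bmax(\ga)\}.$$
\end{definition}

This is an extension operator, since $\neg\ga\notin\Coh(\ga)$. Every consequence of a member
of $\Coh(\ga)$ is in $\Coh(\ga)$. By Zorn's lemma, every theory included in $\Coh(\ga)$
extends to a member of $\bmax(\ga)$.

Following \cite{LR91}, call a theory $U$ a {\em fallback\/} if $\gc\in U$ and $\gc\prev\gd$
imply $\gd\in U$. The first part of the next lemma identifies the construction of
\cite{GEO97} with that of \cite{LR91} and \cite{GEO99}.

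\begin{lemma}\label{lem:bases}
Let $\prev$ be a partial entrenchment and $e=e_\prev$.
\begin{enumerate}
\item $\bmax(\ga)$ consists of the fallbacks that are maximal among those omitting $\neg\ga$.
\item $\ga\cred_e\gc$ iff $(\ga\to\gc)\notprev\neg\ga$.
\item If $U\in\bmax(\ga)$, $\ga\vd\gb$ and $\gb\to\ga\in U$, then $U+\ga\in e(\gb)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) For a theory $V$, let $V^\uparrow=\{\gd\mid\gc\prev\gd\hbox{ for some }\gc\in V\}$. If
$\gc_1\prev\gd_1$ and $\gc_2\prev\gd_2$ then $\gc_1\land\gc_2\prev\gd_1\land\gd_2$. Together
with Dominance and Transitivity, this shows that $V^\uparrow$ is the least fallback including
$V$. It omits $\neg\ga$ iff $V\sbs\Coh(\ga)$. Hence every theory within $\Coh(\ga)$ lies in a
fallback omitting $\neg\ga$, and every such fallback is within $\Coh(\ga)$.

(2) We have $\gc\in U+\ga$ iff $\ga\to\gc\in U$, and the union of $\bmax(\ga)$ is $\Coh(\ga)$.

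(3) A theory including $U$ contains $\neg\ga$ iff it contains $\neg\gb$. So $U\in\bmax(\gb)$
by (1), and $U+\gb=U+\ga$.
\end{proof}

\begin{theorem}\label{thm:sound}
The operator generated by a partial entrenchment satisfies Restriction, Lifting, Compactness
and Maximality.
\end{theorem}

\begin{proof}
Write $e=e_\prev$. In the first three parts let $H=U+\ga$, with $U\in\bmax(\ga)$.

{\em Restriction}. If $\neg\gb\notin H$, then $U$ omits $\neg(\ga\land\gb)$. Every larger
fallback contains $\neg\ga$ and hence $\neg(\ga\land\gb)$. So $U\in\bmax(\ga\land\gb)$.

{\em Lifting}. If $\ga\vd\gb$, then $U$ omits $\neg\gb$ and extends to some $V\in\bmax(\gb)$.
Either $\neg\ga\in V$ or $V=U$. Take $K=V+\gb$.

{\em Maximality}. The set $I=\{\gb\mid\ga\vd\gb\hbox{ and }\gb\to\ga\in U\}$ contains $\ga$
and is closed under disjunction, so it is a weakening of $\ga$. By Lemma~\ref{lem:bases}(3),
$H\in e(I)$. Suppose that $H\sbs K\in e(I)$ and $\gd\in K\setminus H$. Then
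$\ga\to\gd\notin U$. Since $U$ is maximal, there is $\gc\in U$ with
$\gc\land(\ga\to\gd)\prev\neg\ga$. Dominance and Right Conjunction give
\begin{equation}\label{eq:max}
\gc\land(\ga\to\gd)\prev\neg\ga\land\gc.
\end{equation}
The sentence $\gb=\ga\lor\neg\gc$ belongs to $I$, so $K$ shows that
$\gb\cred_e\ga\land\gc\land\gd$. By Lemma~\ref{lem:bases}(2),
$(\gb\to\ga\land\gc\land\gd)\notprev\neg\gb$. The two sides here are equivalent to the two
sides of (\ref{eq:max}), a contradiction.

{\em Compactness}. Let $T$ contain $\ga$ and be supported by a weakening $I$ of $\ga$. Put
$$\Delta=\{\gb\to\gc\mid\gb\in I,\ \gc\in T,\ \gc\vd\ga\}.$$
For such $\gb$ and $\gc$ there is $V\in\bmax(\gb)$ with $\gc\in V+\gb$. The fallback $V$
contains $\gb\to\gc$. It omits $\neg\ga$, because $V+\gb$ is consistent and contains $\ga$.
Thus $\Delta\sbs\Coh(\ga)$. Any finitely many members of $\Delta$ follow from a single member,
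since $I$ is directed and $T$ is closed under conjunction. Hence $\Cn(\Delta)\sbs\Coh(\ga)$,
and $\Delta$ lies in some $U\in\bmax(\ga)$. Then $T\sbs U+\ga$, and $U+\ga\in e(I)$ by
Lemma~\ref{lem:bases}(3).
\end{proof}

\section{Extension Operators and their Representations}

\subsection{Representation in the Given Language}

We first recover an entrenchment relation from an operator.

\begin{definition}
For an extension operator $e$, let $P(e)$ be the relation $\prev$ given by
$$\gc\prev\gd\qquad\hbox{iff}\qquad
\hbox{no member of $e(\neg\gc\lor\neg\gd)$ contains $\gc$.}$$
\end{definition}

\begin{lemma}\label{lem:translation}
\begin{enumerate}
\item If $e$ satisfies Restriction and Lifting, then $P(e)$ is a partial entrenchment, and
$e$ and $e_{P(e)}$ have the same credulous inference.
\item If $\prev$ is a partial entrenchment, then $P(e_\prev)$ is $\prev$.
\end{enumerate}
\end{lemma}

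\begin{proof}
(1) Write $\prev$ for $P(e)$. Let $\eta=\neg\gc\lor\neg\gd$ and suppose $\eta\vd\gb$. We use
two facts.
\begin{itemize}
\item[(a)] If $\gc\notprev\gd$, then some $K\in e(\gb)$ contains $\gc$.
\item[(b)] If some $K\in e(\gb)$ contains $\gc$ and omits $\gd$, then $\gc\notprev\gd$.
\end{itemize}
For (a), apply Lifting to a member of $e(\eta)$ containing $\gc$. In either case of Lifting,
$K$ contains $\eta\to\gc$, which is equivalent to $\gc$. For (b), $\neg\eta\notin K$, so
$K+\eta\in e(\eta)$ by Restriction.

If $\gc\vd\gd$, then $\eta$ is equivalent to $\neg\gc$, and no extension of $\eta$ contains
$\gc$. This is Dominance. Next suppose that $\gc\notprev\varepsilon$ or
$\gc\notprev\gd\land\varepsilon$, and let $\gb=\neg\gc\lor\neg\gd\lor\neg\varepsilon$. By (a),
some $K\in e(\gb)$ contains $\gc$. If $K$ omits $\gd$, then $\gc\notprev\gd$ by (b).
Otherwise $K$ omits $\varepsilon$, being consistent, and (b) gives both
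$\gd\notprev\varepsilon$ and $\gc\notprev\varepsilon$. This proves the contrapositives of
Transitivity and Right Conjunction.

Finally, $\neg(\ga\to\gc)\lor\neg\neg\ga$ is equivalent to $\ga$. So
$(\ga\to\gc)\notprev\neg\ga$ iff $\ga\cred_e\gc$, and Lemma~\ref{lem:bases}(2) applies.

(2) By Lemma~\ref{lem:bases}(2), some member of $e_\prev(\eta)$ contains $\gc$ iff
$(\eta\to\gc)\notprev\neg\eta$. This says $\gc\notprev\gc\land\gd$, which is equivalent to
$\gc\notprev\gd$.
\end{proof}

Many operators share one credulous inference. Among those satisfying Compactness, Maximality
singles out the least.

\begin{lemma}\label{lem:least}
Let $e$ and $f$ satisfy Compactness and have the same credulous inference. If $f$ satisfies
Maximality, then $f\sbs e$.
\end{lemma}

\begin{proof}
Support depends only on credulous inference. Let $H\in f(\ga)$ be maximal in $f(I)$, where
$I$ is a weakening of $\ga$. Then $H$ is supported by $I$, so $H\sbs K$ for some $K\in e(I)$.
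In turn $K$ is supported by $I$, so $K\sbs H'$ for some $H'\in f(I)$. By maximality
$H=K=H'$, and thus $H\in e(\ga)$.
\end{proof}

\begin{theorem}\label{thm:exact}
An extension operator $e$ is generated by a partial entrenchment if and only if it satisfies
Restriction, Lifting, Compactness and Maximality. The partial entrenchment is then unique and
equals $P(e)$.
\end{theorem}

\begin{proof}
Necessity is Theorem~\ref{thm:sound}. If $e$ satisfies the postulates, then by
Lemma~\ref{lem:translation}(1) and Theorem~\ref{thm:sound} the operator $e_{P(e)}$ satisfies
them too and has the same credulous inference. Lemma~\ref{lem:least}, used in both
directions, gives $e=e_{P(e)}$. Uniqueness is Lemma~\ref{lem:translation}(2).
\end{proof}

With Lemma~\ref{lem:finite} we obtain the following.

\begin{corollary}\label{cor:finite}
An operator with finitely many extensions for each premise is generated by a partial
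entrenchment iff it satisfies Restriction, Lifting and Simple Maximality.
\end{corollary}

To read Theorem~\ref{thm:exact} as a result on relational revision of a consistent theory
$G$, add the conditions that $e(\top)=\{G\}$ and that $e(\ga)\ne\emptyset$ for every
consistent $\ga$. For $e=e_\prev$, the first says that $\gc\prev\bot$ exactly when
$\gc\notin G$. The second says that $\top\prev\gc$ only when $\vd\gc$. These are the usual
conditions on the least and the most entrenched sentences.

In an infinite language, some postulate of a higher order cannot be avoided. Take classical
logic on countably infinitely many atoms and let $\prev$ be $\vd$. Then $e_\prev(\ga)$
consists of all complete consistent theories containing $\ga$. View $e_\prev$ as a structure
with one sort for sentences and one for extensions. A countable elementary substructure
containing all sentences is an operator with the same credulous inference and fewer
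extensions. By Theorem~\ref{thm:exact}, no partial entrenchment generates it. So no set of
first-order postulates about sentences and extensions can replace ours.

\subsection{Auxiliary Atoms in Countable Languages}

Call an operator {\em rational\/} if it satisfies Restriction and Lifting and gives each
premise at most one extension. These are the rational consequence relations of \cite{LM92}
in another notation: the extension of $\ga$ is its set of consequences, provided that this
set is consistent. By Corollary~\ref{cor:finite}, a rational operator $\sigma$ is generated
by $P(\sigma)$.

\begin{theorem}\label{thm:union}
In a countable language, an extension operator satisfies Restriction and Lifting iff it is a
union of rational operators.
\end{theorem}

\begin{proof}
Both postulates are preserved by unions. Conversely, let $e$ satisfy them. Identify
equivalent sentences, and put $D=\{\ga\mid e(\ga)\ne\emptyset\}$. By Lifting, $D$ contains
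every consequence of each of its members. A {\em selection\/} on $Q\sbs D$ is a map $s$ with
$s(\ga)\in e(\ga)$ for $\ga\in Q$, such that
$$s(\ga)=s(\gb)+\ga\qquad\hbox{whenever $\ga,\gb\in Q$, $\ga\vd\gb$ and
$\neg\ga\notin s(\gb)$.}$$

We claim that if $J\sbs Q\sbs D$ are finite and closed under binary disjunction, then every
selection $s$ on $J$ extends to a selection $t$ on $Q$. We use induction on $|Q|$, the empty
case being trivial. Let $\gb=\bigvee Q$. If $J$ is empty, choose any $K\in e(\gb)$. Otherwise
let $\ga=\bigvee J$, and use Lifting to choose $K\in e(\gb)$ with $\neg\ga\in K$ or
$K+\ga=s(\ga)$.

The set $Q'=\{\gc\in Q\mid\neg\gc\in K\}$ is closed under disjunction and omits $\gb$. By
induction, the restriction of $s$ to $J\cap Q'$ extends to a selection $t$ on $Q'$. For
$\gc\in Q\setminus Q'$ put $t(\gc)=K+\gc$, which is in $e(\gc)$ by Restriction.

If $\gc\in J\setminus Q'$, then $\neg\ga\notin K$, so $s(\ga)+\gc=K+\gc$. This theory is
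consistent and therefore equals $s(\gc)$. Hence $t$ extends $s$. Now let $\gc\vd\gd$ in $Q$,
with $\neg\gc\notin t(\gd)$. If $\gd\in Q'$, then $\gc\in Q'$ and the required equation holds
by induction. If $\gd\notin Q'$, then $\gc\notin Q'$ and $t(\gc)=K+\gc=t(\gd)+\gc$. The claim
is proved.

Given $H\in e(\ga_0)$, write $D$ as the union of an increasing sequence of finite sets closed
under disjunction, starting with $\{\ga_0\}$. The claim yields a selection $s$ on $D$ with
$s(\ga_0)=H$. Put $\sigma(\ga)=\{s(\ga)\}$ on $D$ and $\sigma(\ga)=\emptyset$ elsewhere. Then
$\sigma$ satisfies Lifting by the definition of a selection. It also satisfies Restriction,
because $\neg\gb\notin s(\ga)$ implies $\ga\land\gb\in D$. So $\sigma$ is a rational operator
included in $e$, with $H\in\sigma(\ga_0)$.
\end{proof}

Countability is needed, as an adaptation of Waterhouse's empty inverse limit~\cite{WAT72}
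shows. Take classical logic on atoms $p_i$ and $q_{i,m}$, for $i<\omega_1$ and $m<\omega$.
Let the valuation $v_{i,m}$ make just $p_i$ and $q_{i,m}$ true, and let $v$ make all atoms
false. If $v$ satisfies $\ga$, let the theory of $v$ be the only extension of $\ga$.
Otherwise let $e(\ga)$ consist of the consistent theories
$\mathrm{Th}\{v_{i,f(i)}\mid i\in J\}+\ga$, where $J$ is a finite set containing all indices
$i$ that occur in $\ga$ and $f:J\to\omega$ is injective. Finite injections can always be
extended, so Restriction and Lifting hold. A rational $\sigma\sbs e$ with
$\sigma(p_0)\ne\emptyset$ would choose compatible injections for all the premises
$\bigvee_{i\in J}p_i$ with $0\in J$, and so would inject $\omega_1$ into $\omega$.

The next theorem says that allowing auxiliary atoms amounts to giving up Maximality.

\begin{theorem}\label{thm:countable}
In a countable language, an extension operator is the reduct of an operator generated by a
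partial entrenchment iff it satisfies Restriction, Lifting and Compactness. (The set of
auxiliary atoms is allowed to be uncountable.)
\end{theorem}

\begin{proof}
Necessity follows from Theorem~\ref{thm:sound} and Lemma~\ref{lem:reduct}. Let $e$ satisfy the
three postulates, and let $\Sigma$ be the set of rational operators included in $e$. Write
$\prev_\sigma$ for $P(\sigma)$ and $\prev_\infty$ for $P(e)$, and let $z$ range over
$\Sigma\cup\{\infty\}$. By Lemmas~\ref{lem:translation} and \ref{lem:least},
$e_{\prev_\infty}\sbs e$. So by Theorem~\ref{thm:union},
\begin{equation}\label{eq:union}
e=\bigcup_z e_{\prev_z}.
\end{equation}
Also $\Coh_\sigma(\ga)\sbs\Coh_\infty(\ga)$, since $\sigma\sbs e$.

Add an atom $p_\sigma$ for each $\sigma\in\Sigma$. Let $\gc^\sigma\in\cl$ result from $\gc$ by
replacing $p_\sigma$ with $\top$ and all other auxiliary atoms with $\bot$. For $\gc^\infty$,
replace all auxiliary atoms with $\bot$. Define
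$$\gc\prev\gd\qquad\hbox{iff}\qquad\gc^z\prev_z\gd^z\ \hbox{ for all }z.$$
This is a partial entrenchment. Fix $\ga\in\cl$. For each $z$ and each maximal theory
$U\sbs\Coh_z(\ga)$, put $U^{(z)}=\{\gc\mid\gc^z\in U\}$. This is a theory within $\Coh(\ga)$,
and $U^{(z)}\cap\cl=U$. None of these theories properly includes another: for equal indices
this follows from the maximality of $U$, and for different indices they decide some
$p_\sigma$ in opposite ways.

Let $V\sbs\Coh(\ga)$ be any theory. The sets $Z(\gc)=\{z\mid\gc^z\in\Coh_z(\ga)\}$, for
$\gc\in V$, are nonempty and satisfy $Z(\gc\land\gd)\sbs Z(\gc)\cap Z(\gd)$. If
$\infty\notin Z(\gc)$, then $Z(\gc)$ is finite, because $\gc^\sigma=\gc^\infty$ whenever
$p_\sigma$ does not occur in $\gc$. Thus either all these sets contain $\infty$ or one of them
is finite, and in both cases they have a common member $z$. Then $\{\gc^z\mid\gc\in V\}$
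generates a theory within $\Coh_z(\ga)$, and so $V$ is included in some $U^{(z)}$.

Hence $\bmax(\ga)$ consists exactly of the theories $U^{(z)}$. Since
$(U^{(z)}+\ga)\cap\cl=U+\ga$, the reduct of $e_\prev$ is $e$ by (\ref{eq:union}).
\end{proof}

\subsection{Auxiliary Atoms in Finite Languages}

In $\cl_n$, Compactness follows from Restriction. So Restriction and Lifting are all that is
required for a representation with auxiliary atoms. The proof above spends one atom on each
rational operator. We now determine how many are really needed.

\begin{definition}
Let $h(n)$ be the least $r$ such that every operator on $\cl_n$ satisfying Restriction and
Lifting is the reduct of an operator generated by a partial entrenchment on $\cl_{n+r}$.
Let $h_0(n)$ be the least $r$ such that every extension operator on $\cl_n$ is the reduct of
an operator generated by an entrenchment relation on $\cl_{n+r}$.
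\end{definition}

Both numbers are governed by one combinatorial notion.

\begin{definition}
A {\em $k$-coding\/} of a finite set $W$ uses a set $C$ of $k$ colours. It assigns to every
nonempty $E\sbs W$ a set $X_E\sbs W\times C$ whose projection to $W$ is $E$, so that
$X_E\sbs X_F$ only if $E=F$. Let $M(k)$ be the supremum of the sizes of the sets that have a
$k$-coding.
\end{definition}

Codings restrict to subsets, so $W$ has a $k$-coding iff $|W|\le M(k)$. The function $M$ is
monotone, and $X_E=E\times\{|E|\}$ shows that $M(k)\ge k$.

\begin{theorem}\label{thm:coding}
\begin{enumerate}
\item If $2^n\le M(2^r-1)$, then $h(n)\le r$.
\item $h_0(n)$ is the least $r$ with $2^n\le M(2^r)$.
\item $h_0(n)\le h(n)\le h_0(n)+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $W$ be the set of valuations of $\cl_n$, and identify sentences and theories with their
sets of models. Then $e(A)$ is a family of nonempty subsets of $A$. For $A\sbs B$,
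Restriction says that $E\cap A\in e(A)$ whenever $E\in e(B)$ meets $A$. Lifting says that for
each $F\in e(A)$ there is $E\in e(B)$ with $E\cap A\in\{\emptyset,F\}$. The valuations of
$\cl_{n+r}$ form the set $W\times C$, where $C=\{0,\dots,2^r-1\}$. The premise $A$ becomes
$A\times C$, and intersecting a theory with $\cl_n$ becomes projection to $W$.

(1) Let $e$ satisfy Restriction and Lifting. Fix a coding $(X_E)$ of $W$ that does not use the
colour $0$. Define the {\em reachable\/} subsets of $W$ inductively: $\emptyset$ is
reachable, and if $S$ is reachable and $E\in e(W\setminus S)$, then $S\cup E$ is reachable.
Let $\cg$ consist of the sets
$$S\times\{0\}\qquad\hbox{and}\qquad(S\times\{0\})\cup X_E,$$
where $S$ is reachable and, in the second form, $E\in e(W\setminus S)$. Put $\gc\prev\gd$ iff
every member of $\cg$ included in $\gc$ is included in $\gd$. This is a partial entrenchment.
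A sentence coheres with $A\times C$ iff it includes a member of $\cg$ that meets $A\times C$.
So $\bmax(A\times C)$ consists of the minimal members of $\cg$ that meet $A\times C$. Such a
member $Y$ contributes to the reduct the extension $\pi(Y)\cap A$, where $\pi$ is the
projection.

First we show that every such contribution lies in $e(A)$. Since $Y$ is nonempty, it has the
form $(S\cup E)\times\{0\}$ or $(S\times\{0\})\cup X_E$, with $S$ reachable and
$E\in e(W\setminus S)$. In both cases $S\times\{0\}$ is a smaller member of $\cg$, so $S$ is
disjoint from $A$. Hence $\pi(Y)\cap A=E\cap A$, which is in $e(A)$ by Restriction.

Conversely, let $F\in e(A)$. Choose $S$ maximal among the reachable sets disjoint from $A$. By
Lifting there is $E\in e(W\setminus S)$ with $E\cap A\in\{\emptyset,F\}$, and the maximality of
$S$ forces $E\cap A=F$. Take a minimal member $Y$ of $\cg$ that meets $A\times C$ and is
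included in $(S\times\{0\})\cup X_E$. It cannot be of the first form, for it would then lie in
$S\times\{0\}$. So $Y=(S'\times\{0\})\cup X_{E'}$, with $S'\sbs S$ and $X_{E'}\sbs X_E$. The
coding gives $E'=E$, and therefore $\pi(Y)\cap A=F$.

(2) Suppose that the full operator is the reduct of $e_\prev$, for some entrenchment relation
on $\cl_{n+r}$. The set $e_\prev(\top)=\bmax(\top)$ is an antichain, and every nonempty subset
of $W$ is the projection of one of its members. Choosing one member for each subset gives a
$2^r$-coding of $W$.

Conversely, let $(X_E)$ be a coding with colours in $C$, and let $e$ be any operator. If
$\neg\gd$ has the form $A\times C$, put $\gc\prev\gd$ iff $\gc$ includes no $X_E$ with
$E\in e(A)$. For all other $\gd$, put $\gc\prev\gd$ iff $\gc\vd\gd$. This relation is
invariant under equivalence and is preserved when $\gc$ is strengthened. It is reflexive
because $\emptyset\ne X_E\sbs A\times C$ for $E\in e(A)$. The sets $X_E$ form an antichain, so
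$\bmax(A\times C)=\{X_E\mid E\in e(A)\}$, and the reduct is $e$.

(3) The full operator satisfies Restriction and Lifting, so the first half of the proof of
(2) gives $h_0(n)\le h(n)$. The other inequality follows from (1), as $2^{r+1}-1\ge2^r$.
\end{proof}

It remains to estimate $M$. Below, a subsequence need not be contiguous. Let $\ell(k)$ be the
greatest length $m$ of a sequence $x_1,\dots,x_m$ over $\{1,\dots,k\}$ such that, for no
$i<j\le m/2$, the block $x_i,\dots,x_{2i}$ is a subsequence of $x_j,\dots,x_{2j}$. Let
$\Ack_1(m)=2m$, and let $\Ack_{j+1}(m)$ result from applying $\Ack_j$ to $1$ a total of $m$
times. We use two results of Friedman~\cite{FRI01}, the first of which relies on computations
by R.~Dougherty:
\begin{itemize}
\item[(F1)] $\ell(3)>\Ack_{7198}(158386)$.
\item[(F2)] $\ell$ eventually dominates every multiply recursive function, and in particular
every primitive recursive function and the Ackermann function.
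\end{itemize}

\begin{lemma}\label{lem:M}
\begin{enumerate}
\item $M(k)>\ell(k)/2$ for $k\ge2$.
\item $M(k)$ is finite for every $k$.
\item $M(2)\le6$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Take a sequence $x_1,\dots,x_m$ as above with $m=\ell(k)$, and a linearly ordered set $W$
with $\lfloor m/2\rfloor+1$ elements. Put $X_{\{w\}}=\{w\}\times\{1,2\}$. For
$E=\{w_0<\dots<w_i\}$ with $i\ge1$, put
$$X_E=\{(w_t,x_{i+t})\mid0\le t\le i\}.$$
Suppose $X_E\sbs X_F$ and $E\ne F$. Then $E$ is a proper subset of $F$, and $X_F$ gives each
point of $F$ just one colour. So $E$ is not a singleton. With $i=|E|-1$ and $j=|F|-1$, the
inclusion makes $x_i,\dots,x_{2i}$ a subsequence of $x_j,\dots,x_{2j}$, which is impossible.

(2) Consider words whose letters are the nonempty sets of colours. Higman's
lemma~\cite{HIG52} states that in every infinite sequence of words over a finite alphabet,
some word is a subsequence of a later one. By K\"onig's lemma, there is then an $m$ such that
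this already happens in every sequence $u_1,\dots,u_m$ in which $u_i$ has length $i$.

Given a $k$-coding of a linearly ordered set $W$, let $u(E)$ be the word that lists, in order,
the sets of colours that $X_E$ gives to the points of $E$. Apply Ramsey's theorem successively
to subsets of sizes $1,\dots,m$. If $W$ is large enough in terms of $k$ and $m$, we obtain an
$m$-element set $V\sbs W$ and words $u_i$ such that $u(E)=u_{|E|}$ for all nonempty $E\sbs V$.
Choose $i<j$ such that $u_i$ is a subsequence of $u_j$, and choose $F\sbs V$ of size $j$. The
positions of the subsequence determine a set $E\sbs F$ of size $i$. Since $u(E)=u_i$, we get
$X_E\sbs X_F$, a contradiction.

(3) Suppose that a seven-element set $W$ has a $2$-coding. If $|E|\ge2$ and $w\in E$, then
$X_E$ does not include $X_{\{w\}}$, so it gives $w$ just one colour. Thus $X_E$ is a function
on $E$. Call a function from a subset of $W$ to the two colours {\em free\/} if it includes no
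$X_F$ with $|F|\ge2$. For $|E|\ge2$, let $\Phi(E)$ be the set of functions on $E$ all of whose
proper restrictions are free. It contains the free functions on $E$ and also $X_E$, which is
not free.

Let $|E|=3$. By Sauer's lemma~\cite{SAU72}, any five two-valued functions on three points show
all four patterns on some pair of points. On each pair $F\sbs E$, the members of $\Phi(E)$
miss the pattern $X_F$. So $|\Phi(E)|\le4$, and at most three functions on $E$ are free.

Now suppose that $m\ge3$ and that every $m$-element set carries at most $t\le3$ free
functions. Let $|E|=m+1$. Any $t+1$ distinct functions on $E$ can be told apart on at most $t$
points, since we can keep adding a point that separates two functions not yet separated
(cf.~\cite{BON72}). So $t+1$ members of $\Phi(E)$ would restrict to $t+1$ distinct free
functions on some $m$-element set. Hence $|\Phi(E)|\le t$, and $E$ carries at most $t-1$ free
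functions.

Sets of size $4$, $5$ and $6$ therefore carry at most $2$, $1$ and $0$ free functions. But the
restriction of $X_W$ to a six-element set is free, a contradiction.
\end{proof}

\begin{theorem}\label{thm:growth}
The following hold for $h$, and also for $h_0$ in place of $h$.
\begin{enumerate}
\item If $n\ge3$ and $2^{n+1}\le\Ack_{7198}(158386)$, then $h(n)=2$.
\item $h(n)$ tends to infinity.
\item If $g$ is multiply recursive and $r$ is sufficiently large, then $h(n)\le r$ for all
$n\le g(r)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $h_0\le h$, it suffices to prove the lower bounds for $h_0$ and the upper bounds for
$h$. We use Theorem~\ref{thm:coding} and Lemma~\ref{lem:M} throughout.

(1) For $n\ge3$ we have $2^n>6\ge M(2)$, so $h_0(n)\ge2$. By (F1), the hypothesis gives
$2^n<\ell(3)/2<M(3)$, so $h(n)\le2$.

(2) For each $r$, the number $M(2^r)$ is finite, and $h_0(n)>r$ as soon as $2^n>M(2^r)$.

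(3) The function $2^{g(r)+1}$ is multiply recursive. By (F2), for all large $r$,
$$2^{g(r)}\le\ell(r)/2<M(r)\le M(2^r-1).$$
So $h(n)\le r$ for $n\le g(r)$.
\end{proof}

The lower bound uses nothing about entrenchment except that the extensions of $\top$ form an
antichain. It therefore applies to other formalisms as well.

\begin{corollary}\label{cor:default}
Suppose that the extensions of a Reiter default theory in $\cl_{n+r}$, intersected with
$\cl_n$, are the extensions that the full operator assigns to $\top$. Then
$r\ge h_0(n)\ge h(n)-1$. If the default theory is normal, then $r\ge2^n-n$.
\end{corollary}

\begin{proof}
The extensions of a default theory form an antichain~\cite{REI80}, so they yield a
$2^r$-coding of $W$. Distinct extensions of a normal default theory are jointly
inconsistent~\cite{REI80}, so their sets of models are disjoint. At least $2^{2^n}-1$ of them
are needed. Hence $2^{n+r}\ge2^{2^n}-1$, and so $n+r\ge2^n$.
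\end{proof}

This comparison concerns vocabulary only. We make no claim about the length of a description
of the entrenchment relation.

\section{Conclusion}

Table~\ref{table:classes} lists the correspondences we have proved. In each row, the operators
satisfying the postulates are exactly those obtained from the representation.

\begin{table}[ht]
\begin{center}
{\small
\begin{tabular}{llll}
Postulates & Language & Representation & Theorem\\ \hline
R, L, C, M & any & a unique partial entrenchment & \ref{thm:exact}\\
R, L, C & countable & partial entrenchment, auxiliary atoms & \ref{thm:countable}\\
R, L & countable & union of rational operators & \ref{thm:union}\\
R, L & $\cl_n$ & partial entrenchment, $h(n)$ auxiliary atoms
 & \ref{thm:coding}, \ref{thm:growth}\\
none & $\cl_n$ & entrenchment relation, $h_0(n)$ auxiliary atoms
 & \ref{thm:coding}, \ref{thm:growth}
\end{tabular}}
\end{center}
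\caption{\label{table:classes}Classes of extension operators. R, L, C and M stand for
Restriction, Lifting, Compactness and Maximality.}
\end{table}

In the terminology of \cite{GEO97}, the first row is a duality for the whole class $\bf TC$,
where sceptical inference gives one only for its weak disjunctive part. The last row carries
the reduction of all nonmonotonic consequence relations to entrenchment over to multiple
extensions, for finite languages. We have not treated weak maxiconsistent inference, or the
classes of entrenchment relations strictly between partial entrenchments and arbitrary ones.
Finding postulates for the extension operators of those classes remains open.

\end{document}
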